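\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{Mthm}{Main Theorem}
\newtheorem*{Cthm}{Characterization Theorem}
\newtheorem*{auxthm}{Auxiliary Theorem}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Satiation and price dependent preferences\\
in a large production economy\\
with an infinite dimensional commodity space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study production economies with a saturated measure space of agents, weakly compact and integrably bounded consumption and production sets, and a separable Banach commodity space whose positive cone has an interior point. Under survival, continuity and measurability assumptions weaker than those of Jang and Lee, we prove that a free disposal competitive equilibrium exists when their nonsatiation assumption is replaced by a weaker condition on unspent income. The condition holds automatically for price independent preferences, convex or not, and for several classes of price dependent preferences. We then show that nonsatiation can be deleted for all price dependent preferences if and only if weakly null sequences converge to zero uniformly on the set of normalized prices. For a normal cone, this is the Schur property.

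\vspace{5mm}
\noindent
\textbf{JEL Classification Numbers:} C62, D51.

\vspace{5mm}
\noindent
\textbf{Keywords:} Satiation, Price dependent preferences, Saturated measure space, Fatou's lemma, Schur property
\end{abstract}

\section{Introduction}

This paper determines when the nonsatiation assumption can be removed from the existence theorem of Jang and Lee \cite{jl} for production economies with a measure space of agents and infinitely many commodities. With finitely many commodities, Aumann \cite{aumann} showed that an atomless economy needs no convexity of preferences. Hildenbrand \cite{hildenbrand} added production, and Greenberg et al.\ \cite{gsw} let preferences depend on prices. Anderson et al.\ \cite{adku} and He et al.\ \cite{hswy} have recently treated broad classes of externalities, again with finitely many commodities.

Khan and Yannelis \cite{ky} took as commodity space an ordered separable Banach space whose positive cone has an interior point. They obtained equilibria of exchange economies with weakly compact consumption sets and convex, price independent preferences, and we claim no novelty for that case. Podczeck \cite{pod} allowed non-convex preferences, and Martins-da-Rocha \cite{mdr} allowed production and non-ordered or incomplete preferences. Lee \cite{lee} and Khan and Sagara \cite{ks2016,ks2017} handled non-convexity by means of a saturated space of agents. In the saturated setting, Jang and Lee \cite{jl} combined production with price dependent preferences.

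The theorems in \cite{jl,ks2016,ks2017,lee,pod} share an assumption, labelled A.4 (ii) in \cite{jl}. It requires that preferences be locally nonsatiated away from satiation points, and that each satiation point dominate everything the agent can obtain from her own endowment and technology. On a compact consumption set satiation points always exist, and the assumption excludes every agent who would leave some income unspent at some price. Its role is to make up for the fact that \((p,x)\mapsto p\cdot x\) is not jointly continuous for the weak* and weak topologies.

We keep the commodity space, the saturated space of agents, the weak compactness and integrable boundedness assumptions, and the free disposal equilibrium concept of \cite{jl}. In that framework we prove two results.

The Main Theorem replaces A.4 (ii) by a weaker condition, which says that unspent income does not appear suddenly in the limit of optimal choices. Every agent with price independent preferences satisfies it. For such agents, therefore, both halves of A.4 (ii) are superfluous, with no convexity of preferences or technologies. Price dependent preferences satisfy it if, for instance, utility is uniformly concave or the agent attaches some value to unspent income. The theorem also relaxes the continuity and survival assumptions of \cite{jl}.

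The Characterization Theorem shows that for general price dependent preferences some condition is unavoidable. A.4 (ii) can be deleted from the theorem of \cite{jl} exactly when weakly null sequences converge to zero uniformly on the set of normalized prices. In every other commodity space of the above kind, including each infinite dimensional separable \(C(K)\), we construct an exchange economy with three types and concave utilities which satisfies all the remaining assumptions and has no equilibrium.

Several ideas in the existence proof are borrowed. Finite dimensional approximation is combined with the exact Fatou lemma of \cite{ks2014}, as in Khan and Sagara \cite{ks2017}. Budget constraints are recovered by integrating a one-sided inequality, as in \cite{jl,ks2017}. Comparing the limit of the values of net trades with the value of their limit is the device behind the pseudomonotone operators of Br\'ezis \cite{brezis}. Satiated agents choose a cheapest optimal bundle, as in Hylland and Zeckhauser \cite{hz} and Mas-Colell \cite{mc}. What we add is that, for this choice, a revealed preference argument gives Br\'ezis's inequality agent by agent. No weak axiom is imposed on aggregate demand, in contrast with Quah \cite{quah}.

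Section 2 fixes notation and Section 3 describes the model. Section 4 states the results and proves the lemmas on individual behavior. Sections 5, 6 and 7 prove the Auxiliary Theorem, the Main Theorem and the Characterization Theorem, and Section 8 collects some remarks.

\section{Notation and Definitions}

Let \(E\) be a separable Banach space with dual \(E^*\), ordered by a closed convex cone \(E_+\neq E\) with an interior point \(v\). The value of \(p\in E^*\) at \(x\in E\) is written \(p\cdot x\). Put
\[
\Delta=\{p\in E^*: p\cdot v=1,\ p\cdot x\geq 0 \text{ for all } x\in E_+\}.
\]
This set is non-empty, convex, norm bounded and weak* compact. By the separation theorem,
\begin{equation}\label{order}
z\leq 0 \quad\Longleftrightarrow\quad q\cdot z\leq 0 \text{ for all } q\in\Delta .
\end{equation}
Unless we say otherwise, \(\Delta\) carries the weak* topology and weakly compact subsets of \(E\) carry the weak topology. Since \(E\) is separable, these spaces are metrizable, and the weak and norm topologies of \(E\) have the same Borel \(\sigma\)-algebra \(\mathcal B(E)\).

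The cone \(E_+\) is \emph{normal} if the order interval \([-v,v]\) is norm bounded. By \eqref{order}, \([-v,v]\) is the unit ball of the seminorm \(x\mapsto\max_{q\in\Delta}|q\cdot x|\), so for a normal cone this seminorm is an equivalent norm. The space \(E\) has the \emph{Schur property} if its weakly null sequences are norm null.

Let \((T,\mathcal T,\mu)\) be a complete probability space. A correspondence \(F\) from \(T\) to \(E\) has a \emph{measurable graph} if \(G_F=\{(t,x):x\in F(t)\}\) lies in \(\mathcal T\otimes\mathcal B(E)\). It is \emph{integrably bounded} if \(\sup\{\norm{x}:x\in F(t)\}\) is majorized by an integrable function. Integrals are Bochner integrals, and \(\mathcal S^1_F\) is the set of integrable selections of \(F\). We use the projection and selection theorems \cite[Theorems III.22 and III.23]{cv}: the projection on \(T\) of a set in \(\mathcal T\otimes\mathcal B(E)\) belongs to \(\mathcal T\), and if \(F\) has non-empty values and a measurable graph, then some measurable \(f\) satisfies \(f(t)\in F(t)\) for every \(t\).

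\begin{Def}
The space \((T,\mathcal T,\mu)\) is saturated if there is no set \(S\in\mathcal T\) of positive measure for which \(L^1(S,\mu)\) is separable.
\end{Def}

A saturated space is atomless. We will need the following exact Fatou lemma of Khan and Sagara.

\begin{lma}[Theorem 3.5 in \cite{ks2014}]\label{fatou}
Let \((T,\mathcal T,\mu)\) be complete and saturated, and let \(F\) be an integrably bounded correspondence from \(T\) to a separable Banach space, with a measurable graph and weakly compact values. For every sequence \(\{\phi_n\}\) in \(\mathcal S^1_F\) there is an integrable \(\phi\) such that
\begin{itemize}
\item[(i)] for almost all \(t\), a subsequence of \(\{\phi_n(t)\}\), which may depend on \(t\), converges weakly to \(\phi(t)\);
\item[(ii)] a subsequence of \(\{\int_T\phi_n\,d\mu\}\) converges weakly to \(\int_T\phi\,d\mu\).
\end{itemize}
\end{lma}

\section{The Model}

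The commodity space is \(E\), the price space is \(\Delta\), and the agents form a complete saturated probability space \((T,\mathcal T,\mu)\). Agent \(t\) has a consumption set \(X(t)\subset E\), a production set \(Y(t)\subset E\) and an endowment \(e(t)\), where \(e\) is integrable. Her utility function is
\[
U_t:X(t)\times\Delta\times\R_+\to\R .
\]
The last argument, \(s\), is unspent income. The model of \cite{jl} is the case in which \(U_t\) does not depend on \(s\), and then we write \(U_t(x,p)\). These data form an economy \(\mathcal E\). It is an \emph{exchange economy} if \(Y(t)=\{0\}\) for all \(t\).

Income, unspent income and the budget set are
\begin{gather*}
w(t,p)=p\cdot e(t)+\max p\cdot Y(t),\qquad s_t(x,p)=w(t,p)-p\cdot x,\\
B(t,p)=\{x\in X(t):s_t(x,p)\geq0\}.
\end{gather*}
The agent maximizes \(u_t(x,p)=U_t(x,p,s_t(x,p))\) over \(B(t,p)\). We denote the maximum by \(V(t,p)\) and the set of maximizers by \(D(t,p)\). The largest sum that an optimal bundle leaves unspent is
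\[
\sigma(t,p)=\max\{s_t(x,p):x\in D(t,p)\}.
\]
These maxima exist under our assumptions; see Lemma \ref{plans}.

A \emph{competitive equilibrium} is a triple \((p,f,g)\in\Delta\times\mathcal S^1_X\times\mathcal S^1_Y\) such that
\begin{enumerate}
\item \(f(t)\in D(t,p)\) for almost all \(t\),
\item \(p\cdot g(t)=\max p\cdot Y(t)\) for almost all \(t\),
\item \(\int_T f\,d\mu\leq\int_T e\,d\mu+\int_T g\,d\mu\).
\end{enumerate}
When utilities do not depend on \(s\), this is the definition used in \cite{jl}.

Our assumptions are the following. B.2, B.3 and B.5 are required for every \(t\).

\begin{itemize}
\item[B.1] \(X\) and \(Y\) are integrably bounded and have measurable graphs and non-empty weakly compact values.

\item[B.2] There is \(\eta(t)\in X(t)\) such that \(p\cdot\eta(t)<w(t,p)\) for all \(p\in\Delta\), and \(X(t)\) contains the segment from \(\eta(t)\) to each of its points.

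\item[B.3] \(U_t\) is jointly upper semicontinuous and is nondecreasing in \(s\). For fixed \(x\) it is continuous in \((p,s)\). For fixed \((p,s)\) it is continuous on each line segment contained in \(X(t)\).

\item[B.4] For each \(p\in\Delta\), the function \((t,x,s)\mapsto U_t(x,p,s)\) is measurable on \(G_X\times\R_+\).

\item[B.5] If \(p_n\to p\) in \(\Delta\), \(x_n\in D(t,p_n)\), \(x\in D(t,p)\) and \(x_n\to x\) weakly, then
\(\limsup_n\sigma(t,p_n)\geq s_t(x,p)\).
\end{itemize}

For comparison, call \(\mathcal E\) \emph{standard} if it satisfies all assumptions of \cite{jl} other than A.4 (ii). This means that B.1 holds; \(X(t)\) is a convex subset of \(E_+\) containing \(e(t)\) and a point \(\eta(t)\) with \(e(t)-\eta(t)\) interior to \(E_+\); \(0\in Y(t)\); and \(U_t(x,p)\) is independent of \(s\), jointly continuous in \((x,p)\) and jointly measurable in \((t,x,p)\). A standard economy satisfies B.1--B.4. The main theorem of \cite{jl} states that a standard economy has a competitive equilibrium if, for all \(t\) and \(p\),

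\begin{itemize}
\item[A.4 (ii)] every maximizer \(x\) of \(U_t(\cdot,p)\) on \(X(t)\) satisfies \(x\geq e(t)+y\) for all \(y\in Y(t)\), and every other \(x\in X(t)\) lies in the weak closure of \(\{x'\in X(t):U_t(x',p)>U_t(x,p)\}\).
\end{itemize}

Note that B.3 admits every concave norm continuous function of \(x\) on a convex consumption set. Such a function is weakly upper semicontinuous but need not be weakly continuous.

\section{Results}

We begin with the existence result.

\begin{Mthm}
If \(\mathcal E\) satisfies B.1--B.5, then it has a competitive equilibrium \((p,f,g)\). The equilibrium can be chosen so that all unspent income could be paid out in units of \(v\):
\begin{equation}\label{backed}
\int_T \big[f(t)+s_t(f(t),p)\,v\big]\,d\mu\leq\int_T e\,d\mu+\int_T g\,d\mu .
\end{equation}
\end{Mthm}

The proof is in Section \ref{sec:main}. The next proposition, proved at the end of this section, shows how widely B.5 holds. Different agents may fall under different cases.

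\begin{prop}\label{cases}
Assume B.1--B.4. Agent \(t\) satisfies B.5 in each of the following cases.
\begin{itemize}
\item[(a)] \(\sigma(t,p)=0\) for all \(p\). This is so if \(U_t\) is independent of \(s\) and satisfies A.4 (ii).
\item[(b)] \(U_t\) is independent of \(p\). More generally, whenever \(x\in D(t,p)\) and \(s_t(x,p)>0\), there are neighborhoods \(O\) of \(x\) in \(X(t)\) and \(Q\) of \(p\) in \(\Delta\) such that, for each \(s\), the functions \(U_t(\cdot,q,s)\), \(q\in Q\), induce the same ordering of \(O\).
\item[(c)] \(U_t\) is strictly increasing in \(s\).
\item[(d)] \((p,x)\mapsto p\cdot x\) is continuous on \(\Delta\times X(t)\), as it is when \(X(t)\) is norm compact.
\item[(e)] \(X(t)\) is convex, \(U_t\) is independent of \(s\), and there is a nondecreasing \(\psi:\R_+\to\R_+\), positive on \((0,\infty)\), such that for all \(x,x',p\),
\[
U_t\big(\tfrac12(x+x'),p\big)\geq\tfrac12U_t(x,p)+\tfrac12U_t(x',p)+\psi(\norm{x-x'}).
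\]
\end{itemize}
\end{prop}

By (a), the Main Theorem contains the main theorem of \cite{jl}. Case (d) extends the auxiliary theorem of \cite{jl}, where the production sets are also norm compact. We record two further consequences.

\begin{cor}\label{indep}
If \(\mathcal E\) satisfies B.1--B.4 and no \(U_t\) depends on \(p\), then \(\mathcal E\) has a competitive equilibrium.
\end{cor}

\begin{cor}\label{approx}
If \(\mathcal E\) satisfies B.1--B.4, then for every \(\varepsilon>0\) there is \((p,f,g)\in\Delta\times\mathcal S^1_X\times\mathcal S^1_Y\) which satisfies equilibrium conditions 2 and 3, with \(f(t)\in B(t,p)\) and \(u_t(f(t),p)\geq V(t,p)-\varepsilon\) for almost all \(t\).
\end{cor}

Corollary \ref{indep} follows from case (b). Corollary \ref{approx} follows from case (c), applied to the utilities \(U_t(x,p,s)+\varepsilon s/(1+s)\). Our second theorem identifies the commodity spaces in which one can always take \(\varepsilon=0\).

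\begin{Cthm}
Fix \(E\), \(E_+\), \(v\) and the saturated space \((T,\mathcal T,\mu)\). The following are equivalent.
\begin{itemize}
\item[(i)] \(\max_{q\in\Delta}|q\cdot x_n|\to0\) for every weakly null sequence \(\{x_n\}\) in \(E\).
\item[(ii)] Every economy satisfying B.1--B.4 has a competitive equilibrium.
\item[(iii)] Every standard economy has a competitive equilibrium.
\item[(iv)] Every standard exchange economy with three types of agents and utilities concave in \(x\) has a competitive equilibrium.
\end{itemize}
If \(E_+\) is normal, these conditions hold if and only if \(E\) has the Schur property.
\end{Cthm}

Thus A.4 (ii) can be deleted when \(E=\ell^1\), ordered by any cone as in Section 2. It cannot be deleted when \(E=C(K)\) with the usual order and \(K\) is an infinite compact metric space, because a disjointly supported sequence of norm one functions is weakly null.

The Main Theorem rests on the following result, which involves no preferences. No continuity or measurability in \(p\) is assumed.

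\begin{auxthm}
Assume B.1. For each \(p\in\Delta\), let \(f_p\) and \(g_p\) be measurable functions with \(f_p(t)\in X(t)\) and \(g_p(t)\in Y(t)\) for all \(t\), and put \(z_p=f_p-e-g_p\). Then there are \(p\in\Delta\), \(f\in\mathcal S^1_X\), \(g\in\mathcal S^1_Y\) and \(c\in L^1(\mu)\) such that
\begin{itemize}
\item[(i)] \(q\cdot\int_T(f-e-g)\,d\mu\leq\int_T c\,d\mu\) for all \(q\in\Delta\);
\item[(ii)] for almost every \(t\) there is a sequence \(p_k\to p\) in \(\Delta\) along which \(f_{p_k}(t)\to f(t)\) and \(g_{p_k}(t)\to g(t)\) weakly, and \(p_k\cdot z_{p_k}(t)\to c(t)\).
\end{itemize}
\end{auxthm}

We will apply it to cheapest optimal bundles and profit maximizing plans.

\begin{lma}\label{plans}
Assume B.1--B.4. The maxima defining \(V\) and \(\sigma\) are attained. For each \(p\in\Delta\) there are measurable \(f_p\) and \(g_p\) such that, for all \(t\),
\begin{gather*}
f_p(t)\in D(t,p),\qquad s_t(f_p(t),p)=\sigma(t,p),\\
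g_p(t)\in Y(t),\qquad p\cdot g_p(t)=\max p\cdot Y(t).
\end{gather*}
\end{lma}

\begin{proof}
Fix \(p\). The set \(B(t,p)\) is weakly compact and contains \(\eta(t)\), and \(u_t(\cdot,p)\) is weakly upper semicontinuous on it. Hence \(D(t,p)\) is non-empty and weakly compact, and \(s_t(\cdot,p)\) attains a maximum on \(D(t,p)\).

Suppose that \(F\) has a measurable graph, that \(\phi\) is a measurable real function on \(G_F\), and that \(\phi(t,\cdot)\) attains a maximum \(m(t)\) on each \(F(t)\). The set \(\{m>r\}\) is the projection of \(\{\phi>r\}\). So \(m\) is measurable, and the correspondence of maximizers has a measurable graph. Apply this first to \(Y\) and \(p\cdot y\). It follows that \(w(\cdot,p)\) is measurable and that \(B(\cdot,p)\) has a measurable graph. Apply it next to \(B(\cdot,p)\) and \(u_t(x,p)\), and then to \(D(\cdot,p)\) and \(s_t(x,p)\). The selection theorem gives \(g_p\) and \(f_p\).
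\end{proof}

The function \(w(t,\cdot)\) is a supremum of continuous functions, so it is lower semicontinuous. Therefore
\begin{equation}\label{lsc}
\liminf_n s_t(x,p_n)\geq s_t(x,p)\quad\text{for fixed } x \text{, whenever } p_n\to p .
\end{equation}

\begin{lma}\label{limit}
Assume B.1--B.4. Let \(p_n\to p\), \(x_n\in D(t,p_n)\), \(x_n\to x\) weakly, and \(s_n=s_t(x_n,p_n)\to s\). Then \(U_t(x,p,s)\geq V(t,p)\). If in addition \(s_t(x,p)\geq s\), then \(x\in D(t,p)\).
\end{lma}

\begin{proof}
Let \(x'\in X(t)\) and \(0\leq s'<s_t(x',p)\). By \eqref{lsc}, for large \(n\) we have \(s_t(x',p_n)>s'\), and hence
\[
U_t(x_n,p_n,s_n)\geq u_t(x',p_n)\geq U_t(x',p_n,s').
\]
By B.3, in the limit
\begin{equation}\label{compare}
U_t(x,p,s)\geq U_t(x',p,s').
\end{equation}
Now take any \(x''\in B(t,p)\). If \(s_t(x'',p)>0\), use \eqref{compare} with \(x'=x''\) and let \(s'\uparrow s_t(x'',p)\). If \(s_t(x'',p)=0\), use it with \(x'=(1-\tau)x''+\tau\eta(t)\) and \(s'=0\), as B.2 permits, and let \(\tau\downarrow0\). In both cases \(U_t(x,p,s)\geq u_t(x'',p)\), which is the first claim. If \(s_t(x,p)\geq s\), then \(x\in B(t,p)\) because \(s\geq0\), and \(u_t(x,p)\geq U_t(x,p,s)\geq V(t,p)\).
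\end{proof}

\begin{proof}[Proof of Proposition \ref{cases}]
We first check the second sentence of (a). Suppose that A.4 (ii) holds, \(x\in D(t,p)\) and \(p\cdot x<w(t,p)\). A maximizer of \(U_t(\cdot,p)\) on \(X(t)\) costs at least \(w(t,p)\), so \(x\) is not one. Then the weak neighborhood \(\{x':p\cdot x'<w(t,p)\}\) of \(x\) contains a better bundle, which is impossible.

Suppose now that B.5 fails for \(p_n\to p\) and \(x_n\to x\). Put \(\bar s=s_t(x,p)\) and \(s_n=s_t(x_n,p_n)\), and choose \(s'\) with
\[
0\leq\limsup_n\sigma(t,p_n)<s'<\bar s .
\]
Passing to a subsequence, we may assume that \(s_n\to s<s'\). By \eqref{lsc} and the weak convergence of \(x_n\), for large \(n\),
\begin{equation}\label{both}
s_n\leq\sigma(t,p_n)<s'<\min\{s_t(x,p_n),\,s_t(x_n,p)\}.
\end{equation}
Thus \(x\) is affordable at \(p_n\), and \(x_n\) is affordable at \(p\). We obtain a contradiction in each case.

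(a) We have \(\sigma(t,p)\geq\bar s>0\).

(b) By \eqref{both} and the definition of \(\sigma\), the bundle \(x\) is not in \(D(t,p_n)\). Hence
\[
U_t(x,p_n,s')\leq u_t(x,p_n)<U_t(x_n,p_n,s_n)\leq U_t(x_n,p_n,s').
\]
On the other hand, \eqref{both} and Lemma \ref{limit} give
\[
U_t(x_n,p,s')\leq u_t(x_n,p)\leq V(t,p)\leq U_t(x,p,s)\leq U_t(x,p,s').
\]
So \(x\) and \(x_n\) are ranked differently at \(p_n\) and at \(p\), although \(x_n\in O\) and \(p_n\in Q\) for large \(n\).

(c) By Lemma \ref{limit}, \(V(t,p)\leq U_t(x,p,s)<U_t(x,p,\bar s)=V(t,p)\).

(d) We have \(p_n\cdot(x_n-x)\to0\), whereas \eqref{both} gives
\begin{equation}\label{gap}
\liminf_n p_n\cdot(x_n-x)=\liminf_n\,[s_t(x,p_n)-s_n]\geq s'-s>0 .
\end{equation}

(e) The midpoint of \(x\) and \(x_n\) is affordable at \(p_n\), so it is no better than \(x_n\). Therefore \(2\psi(\norm{x_n-x})\leq U_t(x_n,p_n)-U_t(x,p_n)\). By B.3 the upper limit of the right side is at most zero. Hence \(x_n\to x\) in norm, which contradicts \eqref{gap} because \(\Delta\) is bounded.
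\end{proof}

\section{Proof of the Auxiliary Theorem}

Since \(z_p\) need not be continuous in \(p\), we quote slightly different prices to different groups of agents. We then pass to the limit, carrying the value of each net trade as an extra coordinate.

\begin{proof}[Proof of the Auxiliary Theorem]
By B.1 there is an integrable \(\rho\) such that, outside a null set, \(\norm{z_p(t)}\leq\rho(t)\) for all \(p\). Put \(M=\int_T\rho\,d\mu\), \(R=\sup_{q\in\Delta}\norm q\) and \(Z(p)=\int_Tz_p\,d\mu\). Let \(\{q_k\}\) be dense in \(\Delta\), and let \(\Delta_n\) be the convex hull of \(q_1,\dots,q_n\).

\medskip
Step 1: We solve a smoothed problem on \(\Delta_n\).

Cover the polytope \(\Delta_n\) by open norm balls of radius \(1/n\) with centers \(p^1,\dots,p^m\in\Delta_n\). Take a continuous partition of unity \(\{\lambda_i(\cdot)\}\) subordinate to this cover, and put \(F(r)=\sum_i\lambda_i(r)Z(p^i)\). Kakutani's theorem, applied to \(r\mapsto\operatorname{argmax}_{q\in\Delta_n}q\cdot F(r)\), gives \(\bar p_n\in\Delta_n\) with \((q-\bar p_n)\cdot F(\bar p_n)\leq0\) for all \(q\in\Delta_n\). Write \(\lambda_i=\lambda_i(\bar p_n)\) and discard the indices with \(\lambda_i=0\). The remaining centers satisfy \(\norm{p^i-\bar p_n}<1/n\), so
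\begin{equation}\label{smooth}
\sum_i\lambda_i\,(q_k-p^i)\cdot Z(p^i)\leq M/n\qquad(k\leq n).
\end{equation}

\medskip
Step 2: We realize the weights by groups of agents.

Let \(\nu\) be the finite dimensional atomless vector measure with components
\(\nu_{ik}(S)=\int_S(q_k-p^i)\cdot z_{p^i}\,d\mu\), \(k\leq n\). By the classical Lyapunov theorem there is a measurable partition \(\{T_i\}\) of \(T\) with \(\nu(T_i)=\lambda_i\nu(T)\). For \(t\in T_i\) put
\[
P_n(t)=p^i,\quad f_n(t)=f_{p^i}(t),\quad g_n(t)=g_{p^i}(t),\quad c_n(t)=p^i\cdot z_{p^i}(t).
\]
The left side of \eqref{smooth} equals \(\sum_i\nu_{ik}(T_i)\). Hence
\begin{equation}\label{groups}
q_k\cdot\int_T(f_n-e-g_n)\,d\mu\leq\int_Tc_n\,d\mu+M/n\qquad(k\leq n).
\end{equation}

\medskip
Step 3: We pass to the limit.

Restrict \(n\) to a subsequence along which \(\bar p_n\) converges to some \(p\in\Delta\). Since \(\norm{P_n(t)-\bar p_n}<1/n\), we have \(P_n(t)\to p\) for every \(t\). The functions \((f_n,g_n,c_n)\) are integrable selections of
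\[
t\mapsto X(t)\times Y(t)\times[-R\rho(t),R\rho(t)] .
\]
Apply Lemma \ref{fatou} in \(E\times E\times\R\), and call the resulting function \((f,g,c)\). Part (i) of the lemma gives conclusion (ii), with \(\{p_k\}\) a subsequence of \(\{P_n(t)\}\). It also gives \(f\in\mathcal S^1_X\) and \(g\in\mathcal S^1_Y\), because \(X(t)\) and \(Y(t)\) are weakly closed. Part (ii) of the lemma and \eqref{groups} give conclusion (i) for each \(q_k\), and so for every \(q\in\Delta\) by density.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{proof}[Proof of the Main Theorem]
Apply the Auxiliary Theorem to the functions of Lemma \ref{plans}. Let \((p,f,g,c)\) be the result and put \(s(t)=-c(t)\). For these functions, \(q\cdot z_q(t)=-\sigma(t,q)\) for all \(q\) and \(t\). Thus, for almost every \(t\), there is a sequence \(p_k\to p\) such that the bundles \(x_k=f_{p_k}(t)\) satisfy
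\begin{equation}\label{seq}
x_k\in D(t,p_k),\quad x_k\to f(t)\text{ weakly},\quad s_t(x_k,p_k)=\sigma(t,p_k)\to s(t).
\end{equation}
In particular \(s(t)\geq0\).

\medskip
Step 1: We show that, for almost all \(t\),
\begin{equation}\label{chain}
p\cdot\big(e(t)+g(t)-f(t)\big)\leq s_t(f(t),p)\leq s(t).
\end{equation}

The first inequality holds because \(g(t)\in Y(t)\). If the second fails, then \eqref{seq} and Lemma \ref{limit} give \(f(t)\in D(t,p)\). But then B.5 gives \(s(t)=\lim_k\sigma(t,p_k)\geq s_t(f(t),p)\), a contradiction.

\medskip
Step 2: We show that both inequalities in \eqref{chain} are equalities almost everywhere.

Conclusion (i) of the Auxiliary Theorem with \(q=p\) reads
\[
\int_Ts\,d\mu\leq\int_Tp\cdot(e+g-f)\,d\mu .
\]
Hence the two outer terms of \eqref{chain} agree almost everywhere.

\medskip
Step 3: We show that almost all agents optimize.

The first equality in \eqref{chain} says that \(p\cdot g(t)=\max p\cdot Y(t)\). The second, together with \eqref{seq} and Lemma \ref{limit}, gives \(f(t)\in D(t,p)\).

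\medskip
Step 4: We prove feasibility.

Since \(q\cdot v=1\) on \(\Delta\), conclusion (i) of the Auxiliary Theorem can be written as
\[
q\cdot\int_T\big[f(t)+s(t)v-e(t)-g(t)\big]\,d\mu\leq0\qquad\text{for all }q\in\Delta .
\]
By \eqref{order} and Step 2, this is \eqref{backed}. As \(s(t)v\geq0\), equilibrium condition 3 follows.
\end{proof}

\section{Proof of the Characterization Theorem}

When condition (i) fails, the following lemma supplies a sequence of bundles \(b_n\) and prices which detect an excess demand or an excess supply of any single \(b_n\). We write \(\delta_{nm}\) for Kronecker's symbol.

\begin{lma}\label{system}
Suppose that condition (i) of the Characterization Theorem fails, and let \(\varepsilon>0\). There are \(a\in E\), a weakly null sequence \(\{b_n\}\) in \(E\), and prices \(r_j\) and \(q_n^{i,j}\) in \(\Delta\), for \(i,j\in\{-1,1\}\) and \(n\in\mathbb N\), such that for all indices
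\[
r_j\cdot a=3j,\qquad r_j\cdot b_m=0,\qquad j\,q_n^{i,j}\cdot a\geq2,\qquad |q_n^{i,j}\cdot b_m-i\delta_{nm}|\leq\varepsilon .
\]
\end{lma}

\begin{proof}
After passing to a subsequence and multiplying by bounded scalars, we have a weakly null sequence \(\{x_n\}\) and prices \(p_n\to p_\infty\) in \(\Delta\) with \(p_n\cdot x_n=1\). Dropping finitely many terms, assume that \(|p_\infty\cdot x_m|<\varepsilon/4\) for all \(m\). For each fixed \(m\), both \(|p_m\cdot x_n|\) and \(|p_n\cdot x_m|\) are then less than \(\varepsilon/4\) for large \(n\). So we can pass inductively to a subsequence with
\[
|p_n\cdot x_m|<\varepsilon/4\qquad(n\neq m).
\]

Since \(p_n\cdot x_n=1\) and \(x_n\to0\) weakly, \(\Delta\) is not a singleton. Fix distinct \(\bar q_1,\bar q_{-1}\in\Delta\) and put
\[
r_j=\tfrac12(p_\infty+\bar q_j),\qquad q_n^{1,j}=\tfrac12(p_{2n}+\bar q_j),\qquad q_n^{-1,j}=\tfrac12(p_{2n+1}+\bar q_j).
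\]
The functionals \(r_1\) and \(r_{-1}\) are distinct and equal \(1\) at \(v\), so they are linearly independent. Choose \(a\) with \(r_j\cdot a=3j\) for both \(j\). The functionals
\begin{equation}\label{ab}
\alpha=\tfrac12(r_1+r_{-1}),\qquad\beta=\tfrac16(r_1-r_{-1})
\end{equation}
satisfy \(\alpha(v)=\beta(a)=1\) and \(\alpha(a)=\beta(v)=0\). Define
\[
d_m=2(x_{2m}-x_{2m+1}),\qquad b_m=d_m-\alpha(d_m)v-\beta(d_m)a .
\]
Then \(\alpha\) and \(\beta\), and hence both \(r_j\), vanish at \(b_m\). As \(d_m\to0\) weakly, we have \(\norm{b_m-d_m}\to0\) and \(b_m\to0\) weakly. Moreover,
\[
|q_n^{i,j}\cdot b_m-i\delta_{nm}|\leq\tfrac12\varepsilon+\tfrac12|\bar q_j\cdot d_m|+\norm{b_m-d_m}\sup_{q\in\Delta}\norm q ,
\]
and \(j\,q_n^{i,j}\cdot a\to3\). It remains to drop the same finite set of initial values of \(n\) and \(m\) and to relabel.
\end{proof}

\begin{proof}[Proof of the Characterization Theorem]
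Assume (i). If \(p_n\to p\) in \(\Delta\) and \(x_n\to x\) weakly, then
\[
|p_n\cdot x_n-p\cdot x|\leq\max_{q\in\Delta}|q\cdot(x_n-x)|+|(p_n-p)\cdot x|\to0 .
\]
So every agent falls under Proposition \ref{cases} (d), and the Main Theorem gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv). For a normal cone, (i) is the Schur property by the equivalence of norms noted in Section 2.

It remains to assume that (i) fails and to construct an economy as in (iv) with no equilibrium. Apply Lemma \ref{system} with \(\varepsilon=1/108\), and let \(\alpha,\beta\) be as in \eqref{ab}.

\medskip
Step 1: We define some sets and functions.

For \(N\geq1\) let
\[
K_N=\Big\{\sum_n\lambda_nb_n:\ 0\leq\lambda_n\leq1,\ \sum_n\lambda_n\leq N\Big\},\qquad k_N(p)=\max p\cdot K_N .
\]
The admissible sequences \(\lambda\) form a compact convex subset of \([0,1]^{\mathbb N}\). For \(\varphi\in E^*\) the series \(\sum_n\lambda_n\varphi\cdot b_n\) converges uniformly on this set, since \(\varphi\cdot b_n\to0\). Hence \(K_N\) is convex and weakly compact. The function \(k_N\) is nonnegative and bounded on \(\Delta\), and \(k_1(p)=\sup_np\cdot b_n\).

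Define \(\xi:\R\to K_1\) as follows. Let \(\xi(-1/n)=b_n\), let \(\xi\) be affine between consecutive points \(-1/n\), and let \(\xi=b_1\) on \((-\infty,-1]\) and \(\xi=0\) on \([0,\infty)\). Then \(\xi\) is weakly continuous on \(\R\) and norm continuous on \((-\infty,0)\). For \(p\in\Delta\) put
\[
\theta(p)=p\cdot a,\qquad
\Lambda(p)=\frac1{\max\{1/6,\;4\,p\cdot\xi(\theta(p))\}},\qquad
\zeta(p)=\Lambda(p)\,\xi(\theta(p))-\tfrac14v .
\]
We have \(0<\Lambda\leq6\) and \(p\cdot\zeta(p)\leq0\).

The map \(\zeta\) is continuous from \(\Delta\) to the weak topology. Indeed, let \(p_n\to p\). If \(\theta(p)<0\), then \(\xi(\theta(p_n))\to\xi(\theta(p))\) in norm, and so \(\Lambda(p_n)\to\Lambda(p)\). If \(\theta(p)\geq0\), then \(\xi(\theta(p_n))\to0\) weakly while \(\Lambda\) stays bounded.

Finally, for real \(\theta\) and \(m\), put
\[
h(\theta,m)=(40m-1)\max\{1-|\theta|,0\}-\theta .
\]
Choose \(L\geq1\) which, for all \(p\in\Delta\), bounds the absolute values of \(k_{20}(p)\), \(h(\theta(p),k_1(p))\) and \(k_1(p)-\theta(p)h(\theta(p),k_1(p))\).

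\medskip
Step 2: We define the economy.

The three types have the sets of net trades
\begin{align*}
Z_1&=\{cv:|c|\leq L\}-K_{20},\\
Z_2&=\{cv+c'a:|c|\leq L,\ |c'|\leq L\}-K_1,\\
Z_3&=\{cv:|c|\leq L\}+6K_1 .
\end{align*}
Each is convex and weakly compact and contains \(0\) and \(-v\). Let \(\{\varphi_k\}\) be a sequence in the unit ball of \(E^*\) which separates the points of \(E\). Put \(m(z,p)=\alpha(z)+\theta(p)\beta(z)\), and define utilities of net trades by
\begin{align*}
W_1(z,p)&=\alpha(z),\\
W_2(z,p)&=m(z,p)-\big|\beta(z)-h\big(\theta(p),m(z,p)\big)\big|,\\
W_3(z,p)&=-\sum_k2^{-k}\,|\varphi_k\cdot(z-\zeta(p))| .
\end{align*}
Each \(W_l\) is jointly continuous on \(Z_l\times\Delta\). Each is concave in \(z\); for \(W_2\) this holds because \(h\) is affine in \(m\).

Partition \(T\) into sets \(T_1,T_2,T_3\) with arbitrary positive measures \(\mu_1,\mu_2,\mu_3\). For \(t\in T_l\) let
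\[
e(t)=Cv,\quad X(t)=Cv+\mu_l^{-1}Z_l,\quad Y(t)=\{0\},\quad U_t(x,p)=W_l\big(\mu_l(x-Cv),p\big).
\]
Since the \(Z_l\) are bounded and \(v\) is interior to \(E_+\), we can take \(C\) so large that every \(X(t)\) lies in \(E_+\). With \(\eta(t)=Cv-\mu_l^{-1}v\), this is a standard exchange economy.

\medskip
Step 3: We compute aggregate excess demand.

Fix \(p\in\Delta\). We write \(\theta,\Lambda,k_1,k_{20}\) for the values of these functions at \(p\), and we put \(h=h(\theta,k_1)\). An agent of type \(l\) maximizes \(W_l(z,p)\) over \(z\in Z_l\) subject to \(p\cdot z\leq0\). Recall that \(\alpha\) and \(\beta\) vanish on every \(K_N\).

For type 1 and \(z=cv-y\), utility is \(c\) and the budget constraint is \(c\leq p\cdot y\). The optimal trades are therefore
\[
k_{20}v-y,\qquad\text{where } y\in K_{20}\text{ and } p\cdot y=k_{20}.
\]
For type 2 and \(z=cv+c'a-y'\), we have \(m(z,p)=c+\theta c'\), and the budget constraint is \(m(z,p)\leq p\cdot y'\). Thus \(W_2\leq k_1\) on the budget set, with equality exactly when \(m(z,p)=p\cdot y'=k_1\) and \(c'=h\). The choice of \(L\) makes this attainable. The optimal trades are
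\[
k_1v+h\,(a-\theta v)-y',\qquad\text{where } y'\in K_1\text{ and } p\cdot y'=k_1 .
\]
For type 3 the only optimal trade is \(\zeta(p)\), which lies in \(Z_3\) and is affordable.

These three sets of trades are closed and convex. Suppose that \(f\in\mathcal S^1_X\) and \(f(t)\in D(t,p)\) almost everywhere. Then \(\int_{T_l}(f-e)\,d\mu\) is the average of \(\mu_l(f-e)\) over \(T_l\), so it belongs to the \(l\)th set. Hence
\begin{equation}\label{excess}
\int_T(f-e)\,d\mu=\big(k_{20}+k_1-\tfrac14\big)v+h\,(a-\theta v)+\Lambda\xi(\theta)-y-y'
\end{equation}
for some \(y\in K_{20}\) with \(p\cdot y=k_{20}\) and some \(y'\in K_1\).

\medskip
Step 4: We derive bounds from feasibility.

Suppose that \(p\) is an equilibrium price, so that a vector of the form \eqref{excess} is \(\leq0\). Choose \(j\in\{-1,1\}\) with \(h=j|h|\). Then \(j\theta\leq1\): this is clear if \(|\theta|\leq1\), and otherwise \(h=-\theta\) and \(j\theta<0\). So every \(q\in\Delta\) with \(j\,q\cdot a\geq2\) satisfies \(h\,(q\cdot a-\theta)\geq|h|\). Evaluating \eqref{excess} at such a \(q\) gives
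\begin{equation}\label{test}
k_{20}+k_1+|h|+q\cdot\big(\Lambda\xi(\theta)-y-y'\big)\leq\tfrac14 .
\end{equation}
With \(q=r_j\), we obtain
\begin{equation}\label{small}
k_{20}\leq\tfrac14\qquad\text{and}\qquad|h|\leq\tfrac14 .
\end{equation}

Write \(y=\sum\lambda_nb_n\), \(y'=\sum\lambda'_nb_n\) and \(\xi(\theta)=\sum\xi_nb_n\), with coefficients as in the definitions of \(K_{20}\), \(K_1\) and \(\xi\). Put \(\gamma_n=\Lambda\xi_n-\lambda_n-\lambda_n'\). Then \(\sum_n|\gamma_n|\leq6+20+1=27\). With \(q=q_n^{i,j}\), inequality \eqref{test} yields \(i\gamma_n-27\varepsilon\leq\frac14\) for both signs \(i\). Since \(27\varepsilon=\frac14\),
\begin{equation}\label{coef}
|\gamma_n|\leq\tfrac12\qquad\text{for all }n .
\end{equation}

\medskip
Step 5: We reach a contradiction for either sign of \(\theta\).

Suppose that \(\theta<0\). Then \(\xi(\theta)\) is a convex combination of two consecutive \(b_n\), so \(\xi_n\geq\frac12\) for some \(n\). By \eqref{coef}, \(\frac12\Lambda-2\leq\frac12\), that is, \(\Lambda\leq5\). The definition of \(\Lambda\) now gives \(p\cdot\xi(\theta)\geq\frac1{20}\), and so \(k_1\geq\frac1{20}\). Therefore
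\[
h\geq\max\{1-|\theta|,0\}+|\theta|\geq1,
\]
contrary to \eqref{small}.

Suppose that \(\theta\geq0\). Then all \(\xi_n\) vanish, and \eqref{coef} gives \(\lambda_n\leq\frac12\) for all \(n\). Hence \(\frac{39}{40}y+\frac12b_n\in K_{20}\) for each \(n\). Since \(y\) maximizes \(p\) on \(K_{20}\), it follows that \(p\cdot b_n\leq k_{20}/20\leq\frac1{80}\). So \(k_1\leq\frac1{80}\), and
\[
h\leq-\tfrac12\max\{1-\theta,0\}-\theta\leq-\tfrac12,
\]
again contrary to \eqref{small}. The economy has no competitive equilibrium.
\end{proof}

\section{Concluding Remarks}

\noindent\textbf{Remark 1 }
In the economy of Section 7, types 1 and 2 always spend their whole income. Only type 3 violates B.5, and its measure can be as small as we like. By concavity, all three types satisfy the second half of A.4 (ii). So local nonsatiation away from satiation points does not suffice for price dependent preferences. The construction uses only a partition of \(T\) into three sets of positive measure, and it applies equally to an economy with three agents.

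\vspace{2mm}
\noindent\textbf{Remark 2 }
If \(X(t)\) and \(Y(t)\) are convex and \(U_t\) is quasi-concave in \((x,s)\), then B.1--B.5 yield an equilibrium on any complete probability space of agents. To see this, form the completed product of \(T\) with an uncountable product \(\Omega\) of fair coins. This space is saturated, since each measurable set depends, up to a null set, on only countably many coins. Give agent \((t,\omega)\) the characteristics of \(t\), apply the Main Theorem, and average \(f\) and \(g\) over \(\omega\). The sets \(D(t,p)\) and the sets of profit maximizers are closed and convex, so by Fubini's theorem the averages form an equilibrium.

\vspace{2mm}
\noindent\textbf{Remark 3 }
The Characterization Theorem shows that B.5 cannot be omitted from the Main Theorem. It does not say that B.5 is necessary for a particular economy to have an equilibrium. As in the definition of \cite{jl}, an equilibrium is not required to have an excess supply of value zero; that value equals total unspent income. Finally, we have assumed throughout that preferences have utility representations, so our results do not cover the incomplete or non-ordered preferences of \cite{lee,mdr}.

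\end{document}
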